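# Parametric Rates for Lipschitz Functionals of the Invariant Density of Planar Ergodic Diffusions

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Let $f$ be the stationary density of a planar diffusion, or of two coordinates of a diffusion in any dimension, observed continuously up to time $t$. Under ellipticity, mixing and envelope conditions, we estimate $\int\Phi(x,f(x))\,dx$ at the rate $\sqrt t$ for every $\Phi$ that is uniformly Lipschitz in its second argument. The coefficients are taken to be smooth, but no bound on their derivatives is used, and $f$ itself need not have a uniformly consistent estimator. If $\Phi(x,\cdot)$ is differentiable at $f(x)$ for almost all $x$, the estimator is asymptotically normal, and on the torus it is efficient. On the torus we also find the minimax rate for the areas of the level sets of $f$, and we show that the parametric rate does not extend to three dimensions.

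*2020 Mathematics Subject Classification:* 62M05, 62G20, 60J60, 60J55.

*Keywords and Phrases:* Ergodic diffusions, nonsmooth functionals, parametric rate, asymptotic efficiency, intersection local time.

## 1 Introduction

Let $Y$ be a stationary solution of
$$dY_t=b(Y_t)\,dt+\sigma(Y_t)\,dW_t \tag{1.1}$$
in $\mathbb R^N$ or on the torus $\mathbb T^N=\mathbb R^N/\mathbb Z^N$. Let $X$ consist of the first $d\le N$ coordinates of $Y$, and let $f$ be the density of $X_0$. Both $b$ and $\sigma$ are unknown. From the record $\{X_s:s\le t\}$ we want to estimate
$$\theta(f)=\int\Phi(x,f(x))\,dx. \tag{1.2}$$
Typical examples are the entropy of $f$ and its $L^1$ distance to a given density.

For scalar diffusions such problems are made easy by local time. Kutoyants (1998) showed that the kernel estimator of $f$ has the rate $\sqrt t$, however small the bandwidth $h$. Van Zanten (2000) examined how far this departure from the i.i.d. theory goes. He found that it ends at the first derivative, the rate for $f^{(m)}$ being $(th^{2m-1})^{1/2}$. For the density itself it also ends at dimension one. If $f$ has smoothness $r$ and $d\ge3$, Dalalyan and Reiß (2007) obtain the rate $t^{r/(2r+d-2)}$. In the plane the minimax rate over Hölder classes is $(t/\log t)^{1/2}$, see Amorino and Gloter (2021). The special position of the plane was also noted by Rohde and Strauch (2010). The closest work on (1.2) is that of Giordano and Ray (2025). They obtain efficient Bayesian procedures for the entropy and other smooth functionals of reversible periodic diffusions, with $\sigma=I$ and a sufficiently regular potential.

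We prove that in the plane the parametric rate survives for *all Lipschitz* integrands. We need neither reversibility nor any bound on the smoothness of $f$, and the variance again stays of order $1/t$ as the bandwidth shrinks to zero. This holds on classes of diffusions over which $f$ has no uniformly consistent estimator in $L^1$.

The classical models suggest otherwise. With i.i.d. data, even $\int f^2$ requires smoothness $d/4$ for the parametric rate (Bickel and Ritov (1988), Birgé and Massart (1995)). In Gaussian white noise, no finite degree of smoothness gives this rate for the $L^1$ norm (Lepski, Nemirovski and Spokoiny (1999)).

The following heuristics explain the difference. The covariance kernel of the occupation measure is bounded on the line, as in Castellana and Leadbetter (1986). In the plane it has a logarithmic singularity, so its $j$-th power has an integral of order $C^jj!$. Now estimate $\int P(f)$ without bias, by multiplying occupation measures of independent pieces of the path. The variance of the $j$-th term in the expansion of Hoeffding (1948) carries a factor $1/(j!\,t^j)$, and the factorials cancel. If $P$ contains only frequencies up to $k$, a geometric series in $Ck^2/t$ remains. So frequencies up to a small multiple of $\sqrt t$ are available, and these suffice to approximate a Lipschitz function within $O(t^{-1/2})$.

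The strategy of estimating an approximation of the integrand without bias is due to Lepski et al. (1999), see also Cai and Low (2011). Our products of occupation measures are intersection local times, as in Geman, Horowitz and Rosen (1984). The geometric series is the one that governs the second moment of imaginary Gaussian chaos (Junnila, Saksman and Webb (2020)).

Section 2 describes the model and section 3 contains the results. Theorem 3.1 gives the rate and a linear expansion, and corollary 3.2 the limit distribution. The other theorems concern the torus. Theorem 3.3 treats all Lipschitz functions of $f(x)$ simultaneously, and theorems 3.4 and 3.5 show what fails for $f$ itself and for $d\ge3$. Theorem 3.1 is proved in section 4, the remaining theorems in section 5.

## 2 Model assumptions

The coefficients $b$ and $\sigma$ are $C^\infty$ and $\sigma$ is everywhere invertible. This smoothness is only qualitative: no derivative of $b$, $\sigma$ or $f$ enters our estimators or their risk bounds. We assume that (1.1) does not explode and has an invariant probability measure $\mu$, which is the law of $Y_0$. Its density $F$ is then smooth and positive. We write $Y=(X,Z)$, so that $f(x)=\int F(x,z)\,dz$. If $d=N$, the variable $z$ and integrals over it are to be omitted.

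Let $P_s$ be the transition semigroup and $\mathcal L$ its generator in $L^2(\mu)$. Every $u$ in the domain of $\mathcal L$ is locally in $H^1$ and satisfies
$$u(Y_t)-u(Y_0)-\int_0^t\mathcal Lu(Y_s)\,ds=\int_0^t(\sigma^\top\nabla u)(Y_s)\cdot dW_s,\qquad \mathcal E(u):=-\int u\,\mathcal Lu\,d\mu=\tfrac12\int|\sigma^\top\nabla u|^2d\mu. \tag{2.1}$$
This follows from Itô's formula on the core $(1-\mathcal L)^{-1}C_c^\infty$. The mixing coefficient of $Y$ is $\beta(s)=\int\|P_s(y,\cdot)-\mu\|_{TV}\,\mu(dy)$.

For $M>1$, let $\mathcal D(N,M)$ be the class of all such diffusions on $\mathbb T^N$ with
$$\sigma\sigma^\top\ge M^{-1}I,\qquad M^{-1}\le F\le M.$$
The drift may be arbitrarily large. On this class, the Poincaré and Nash inequalities of the torus carry over to $(\mathcal E,\mu)$. The argument of Nash (1958), applied to $P_s$ and its adjoint, bounds the transition density $p_s$. Together with the spectral gap this gives
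$$p_s(y,y')\le C(1+s^{-N/2}),\qquad \beta(s)\le Ce^{-s/C}, \tag{2.2}$$
where $C$ depends only on $N$ and $M$.

## 3 Main results

Divide $\mathbb R^d$ into unit cubes $Q$. The torus $\mathbb T^d$ counts as a single cube. We use two conditions, with known constants $A$ and $\omega_Q$.

$C_1$: We have $\sigma\sigma^\top\ge A^{-1}I$, $\ \beta(s)\le As^{-5}$, and $\operatorname{Var}_\mu u\le A\int|\nabla u|^2d\mu$ for all $u\in L^2(\mu)\cap H^1_{loc}$.

$C_2$: We have $\Omega=\sum_Q\omega_Q<\infty$, and for every $Q$
$$\int\frac{\sup_{x\in Q}F(x,z)^2}{\inf_{x\in Q}F(x,z)}\,dz\le\omega_Q^2.$$

Condition $C_2$ implies $f\le\omega_Q^2$ on $Q$, and it strengthens the requirement $\int\sqrt f<\infty$. Both conditions hold uniformly on $\mathcal D(N,M)$, with $\omega_Q^2=M^3$. On $\mathbb R^N$ they hold uniformly if, for instance, $\sigma=I$, $b=\frac12\nabla\log F$ and $F$ is within a factor $M$ of the standard normal density. In that case the min-max principle compares the eigenvalues of $\mathcal L$ with those of the Ornstein–Uhlenbeck generator. This bounds the Hilbert–Schmidt norm of $P_s-\mu$, and hence $\beta(s)$.

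The integrand $\Phi$ is measurable and normalized so that
$$\Phi(x,0)=0,\qquad |\Phi(x,u)-\Phi(x,v)|\le|u-v|,\quad u,v\in\mathbb R. \tag{3.1}$$
Derivatives of integrands always refer to the variable $u$.

We now define the estimator. For $t\ge64$ let $n=\lfloor\sqrt t\rfloor$ and $\tau=t/n-t^{1/3}$, so that $n\tau\ge t/2$. For $i\le n$, let $I_i$ be the time interval of length $\tau$ starting at $(i-1)t/n$. For $h\in\{1,\frac12,\frac14,\dots\}$, let $C_h(x)$ be the dyadic cube of side $h$ containing $x$, and let $\Pi_h$ denote averaging over these cubes. The histogram
$$\hat f_{i,h}(x)=\frac1{\tau h^d}\int_{I_i}1\{X_s\in C_h(x)\}\,ds$$
has mean $f_h=\Pi_hf$. We put $f_0=f$.

Let $U_j(v_1,\dots,v_n)$ be the average of the $\binom nj$ products of $j$ distinct variables. For a polynomial $P(x,\cdot)$ of degree at most $n$, set
$$T_h(P)=\sum_{j=0}^n\frac1{j!}\int P^{(j)}(x,0)\,U_j\big(\hat f_{1,h}(x),\dots,\hat f_{n,h}(x)\big)\,dx. \tag{3.2}$$

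Fix an even Schwartz probability density $\phi$ whose Fourier transform vanishes outside $[-1,1]$, and a constant $\kappa>0$. For $x\in Q$ define
$$\Psi(x,u)=\int\Phi(x,u-\varepsilon_Qv)\,\phi(v)\,dv,\qquad\varepsilon_Q=\frac{\omega_Q}{\kappa n}. \tag{3.3}$$
Choose a finite union $D_t$ of unit cubes with $\sum_{Q\not\subset D_t}\omega_Q^2\le1/t$. For $x\in D_t$ let $P(x,\cdot)$ be the Taylor polynomial of degree $n$ of $\Psi(x,\cdot)$ at $0$, and put $P=0$ elsewhere. The estimator $\hat\theta_{t,h}$ is $T_h(P)$ truncated to $[-3,3]$. The estimator with bandwidth zero is $\hat\theta_{t,0}=\limsup_{h\to0}\hat\theta_{t,h}$.

**Theorem 3.1.** *Let $d\le2$ and $N\ge d$, and suppose that $C_1$, $C_2$ and (3.1) hold. There are constants $\kappa$ and $C$, depending only on $A$, $\Omega$ and $\phi$, with the following properties.*

*(i) For all $t\ge64$ and all bandwidths $h$, including $h=0$,*
$$E\big(\hat\theta_{t,h}-\theta(f_h)\big)^2\le\frac Ct.$$

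*(ii) If $\psi(x)=\Phi'(x,f(x))$ exists for almost every $x$, then with $\bar\psi=\psi-\int\psi f$,*
$$t\,E\Big(\hat\theta_{t,0}-\theta(f)-\frac1t\int_0^t\bar\psi(X_s)\,ds\Big)^2\to0\qquad\text{as }t\to\infty.$$

For a given density $g$, the choice $\Phi(x,u)=|u-g(x)|-g(x)$ covers $\|f-g\|_1$. Part (ii) then applies if $\{f=g\}$ is a null set. On $\mathcal D(N,M)$ both parts apply to the entropy, after modifying $u\log u$ outside $[1/M,M]$ and rescaling. Hence they also cover the mutual information of any two coordinates of $Y$.

**Corollary 3.2.** *Under the assumptions of theorem 3.1 (ii),*
$$\sqrt t\,\big(\hat\theta_{t,0}-\theta(f)\big)\rightsquigarrow N(0,V),\qquad V=2\int_0^\infty E\,\bar\psi(X_0)\bar\psi(X_s)\,ds.$$
*On the torus, $\hat\theta_{t,0}$ is regular and efficient with respect to smooth perturbations of the drift, even among estimators that know $\sigma$ and observe all of $Y$.*

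**Proof.** By $C_1$, every $g\in L^2(\mu)$ has a centered solution $u_g$ of $-\mathcal Lu_g=g-\int g\,d\mu$, and $\mathcal E(u_g)\le2A^2\int g^2d\mu$. Put $\gamma_*=\sigma^\top\nabla u_\psi$. By (2.1) and the theorem,
$$\sqrt t\,\big(\hat\theta_{t,0}-\theta(f)\big)=\frac1{\sqrt t}\int_0^t\gamma_*(Y_s)\cdot dW_s+o_P(1). \tag{3.4}$$
Since $\int|\gamma_*|^2d\mu=2\int\bar\psi u_\psi\,d\mu=V$, the martingale central limit theorem gives the first assertion.

On the torus, consider the drift $b+r\sigma\gamma$ with $\gamma$ smooth, and write its invariant measure as $\rho_r\mu$. The operator $Dg=\gamma\cdot\sigma^\top\nabla u_g$ is bounded on $L^2(\mu)$. Testing the invariance of $\rho_r\mu$ on $u_g$, for smooth $g$, gives $\rho_r=1+rD^*\rho_r$. Hence $\rho_r=1+rD^*1+O(r^2)$ in $L^2(\mu)$. By (3.1) and dominated convergence, the derivative of $\theta$ at $r=0$ is $\int D\psi\,d\mu=\int\gamma\cdot\gamma_*\,d\mu$.

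For $r=t^{-1/2}$, Girsanov's theorem gives the log-likelihood ratio
$$\frac1{\sqrt t}\int_0^t\gamma(Y_s)\cdot dW_s-\frac12\int|\gamma|^2d\mu+o_P(1).$$
So $V$ is the bound in the convolution theorem (Van der Vaart and Wellner (1996), theorem 3.11.2). Regularity follows from (3.4) and Le Cam's third lemma. □

Next consider the areas $\Lambda_f(v)=|\{f>v\}|$ of the level sets. They determine $f$ up to rearrangement, in analogy with the sorted distributions of Han, Jiao and Weissman (2018). On $\mathcal D(N,M)$ we have $\int\Phi(f)=\Phi(0)+\int_0^M\Phi'\Lambda_f$. An $L^1$ estimate of $\Lambda_f$ therefore serves all Lipschitz integrands $\Phi(u)$ at once.

In the following theorems, upper bounds use only $X$, and lower bounds hold even if all of $Y$ is observed.

**Theorem 3.3.** *Let $N\ge d=2$. As $t\to\infty$,*
$$\inf_{\hat\Lambda}\ \sup_{\mathcal D(N,M)}E\int_0^M|\hat\Lambda(v)-\Lambda_f(v)|\,dv\ \asymp\ \sqrt{\frac{\log t}t}.$$

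**Theorem 3.4.** *(i) Let $N\ge d=2$. There is a $c>0$ such that for every $t$ and every estimator $\hat f$ we have $\sup_{\mathcal D(N,M)}E\|\hat f-f\|_1\ge c$.*

*(ii) Let $N>d$ and let $\Phi$ be continuous on $[1/M,M]$. The minimax mean squared error for $\int\Phi(f(x))\,dx$ over $\mathcal D(N,M)$ tends to zero if and only if one of the following holds:*

- *$d\le2$;*
- *$d=3$ and $\Phi$ is a polynomial of degree at most two;*
- *$d\ge4$ and $\Phi$ is affine.*

Part (ii) mirrors the fact that Brownian motion has points of every multiplicity in the plane, only double points in space, and no multiple points for $d\ge4$. Its proof uses the extra coordinate, and we do not claim this classification for $N=d$. The last theorem shows that theorem 3.1 fails for $N=d\ge3$ as well, even under strong smoothness bounds.

**Theorem 3.5.** *Let $N=d\ge3$ and $r\in\mathbb N$. Consider the diffusions on $\mathbb T^d$ with $\sigma=I$, $b=\frac12\nabla\log f$ and $\|f-1\|_{C^r}\le\frac12$. For every $\alpha>r/(2r+d-2)$, and in particular for $\alpha=\frac12$,*
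$$t^{2\alpha}\,\inf_{\hat\theta}\,\sup_fE\big(\hat\theta-\|f-1\|_1\big)^2\to\infty.$$

## 4 Proof of the main theorem

In section 4.1 we bound the error of $T_h(P)$ for a general polynomial, uniformly in the bandwidth. In section 4.2 we apply the bound to the approximation of $\Phi$.

By the Markov property, the joint law of the $n$ pieces $(Y_s)_{s\in I_i}$ is within $n\beta(t^{1/3})\le At^{-7/6}$ of the product of their laws, in total variation. For bounded functions of these pieces we may therefore treat them as independent, at a cost $O(t^{-7/6})$. We write $E^*$ for expectation under the product law.

We also note that $C_1$ gives $\|P_sg\|\le e^{-s/(2A^2)}\|g\|$ for centered $g\in L^2(\mu)$. Hence, for every measurable set $I$ of times,
$$\operatorname{Var}\int_Ig(Y_s)\,ds\le4A^2|I|\int g^2d\mu. \tag{4.1}$$

### 4.1 Step one

Let $G_Q\ge0$ be the Green function of $1-\Delta$ on $Q$ with Neumann boundary conditions. By reflection, $G_Q(x,y)$ is at most a constant times $1$, $\log(2/|x-y|)$ and $1/|x-y|$ for $d=1,2,3$ respectively.

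**Lemma 4.1.** *Suppose that $C_1$ and $C_2$ hold. There is a symmetric kernel $R$, vanishing unless $x$ and $y$ lie in the same unit cube, such that $0\le R\le C\omega_Q^2G_Q$ on $Q\times Q$ and*
$$\operatorname{Var}\int_0^\tau g(X_s)\,ds\le\tau\iint g(x)g(y)R(x,y)\,dx\,dy \tag{4.2}$$
*for all bounded $g$ with bounded support. If $d\le2$, then*
$$\iint_{Q\times Q}R^j\le j!\,(K\omega_Q^2)^j,\qquad j\ge1. \tag{4.3}$$
*The constants $C$ and $K$ depend only on $A$.*

**Proof.** We start with the resolvent argument of Kipnis and Varadhan (1986). Put $\|u\|_{H}^2=\int(u^2+|\nabla u|^2)\,d\mu$. We claim that for $g\in L^2(\mu)$,
$$\Big|\int gu\,d\mu\Big|\le\lambda\|u\|_H\ \text{ for all }u\quad\Longrightarrow\quad\operatorname{Var}\int_0^\tau g(Y_s)\,ds\le C\tau\lambda^2. \tag{4.4}$$
Let $\bar g=g-\int g\,d\mu$ and $u=(\tau^{-1}-\mathcal L)^{-1}\bar g$. Then $u$ is centered, so by $C_1$
$$\tau^{-1}\int u^2d\mu+\mathcal E(u)=\int gu\,d\mu\le C\lambda\,\mathcal E(u)^{1/2}.$$
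Both terms on the left are therefore at most $C^2\lambda^2$. By (2.1),
$$\int_0^\tau\bar g(Y_s)\,ds=\frac1\tau\int_0^\tau u(Y_s)\,ds+u(Y_0)-u(Y_\tau)+\int_0^\tau(\sigma^\top\nabla u)(Y_s)\cdot dW_s.$$
Each term has second moment $O(\tau\lambda^2)$, which proves (4.4).

Now let $g$ depend on $x$ only. For every $Q$ and $z$,
$$\Big|\int_Qg(x)F(x,z)u(x,z)\,dx\Big|^2\le\|u(\cdot,z)\|_{H^1(Q)}^2\iint_{Q\times Q}g(x)F(x,z)\,G_Q(x,y)\,g(y)F(y,z)\,dx\,dy.$$
With $m_Q(z)=\inf_QF(\cdot,z)$ we have $\sum_Q\int m_Q(z)\|u(\cdot,z)\|^2_{H^1(Q)}dz\le\|u\|_H^2$. The Cauchy–Schwarz inequality in $(Q,z)$ and (4.4) now give (4.2) with
$$R(x,y)=C\,G_Q(x,y)\int\frac{F(x,z)F(y,z)}{m_Q(z)}\,dz,\qquad x,y\in Q.$$
The bound on $R$ follows from $C_2$. For $d\le2$, the function $e^{cG_Q}$ is integrable over $Q\times Q$ for some $c>0$, and this gives (4.3). □

Let $R_h=(\Pi_h\otimes\Pi_h)R$ and $R_0=R$. By Jensen's inequality, (4.3) also holds for $R_h$.

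**Theorem 4.2.** *Suppose that $C_1$ and $C_2$ hold. Let $P(x,\cdot)$ be a polynomial of degree at most $n$ whose coefficients are bounded and have bounded support. Put $c_{j,h}(x)=P^{(j)}(x,f_h(x))$ and*
$$v_{j,h}=\frac1{j!}\Big(\frac{2e}t\Big)^j\iint|c_{j,h}(x)\,c_{j,h}(y)|\,R_h(x,y)^j\,dx\,dy.$$
*Under the product law we have, for $h>0$,*
$$T_h(P)=\int P(x,f_h(x))\,dx+\sum_{j=1}^nH_{j,h},\qquad E^*H_{j,h}^2\le v_{j,h}, \tag{4.5}$$
*where the $H_{j,h}$ are centered and uncorrelated. Suppose moreover that $d\le2$, or that $d=3$ and the degree is at most two. Then as $h\to0$, $T_h(P)$ converges almost surely under the product law, and $v_{j,h}\to v_{j,0}$.*

**Proof.** We have $U_j(c+v_1,\dots,c+v_n)=\sum_i\binom jic^{j-i}U_i(v_1,\dots,v_n)$. Taking $c=f_h(x)$ gives the decomposition in (4.5), with
$$H_{j,h}=\frac1{j!}\binom nj^{-1}\sum_{|J|=j}\int c_{j,h}(x)\prod_{i\in J}\big(\hat f_{i,h}(x)-f_h(x)\big)\,dx.$$
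The integrals for different sets $J\subset\{1,\dots,n\}$ are centered and uncorrelated. With $\Gamma(x,y)=\operatorname{Cov}(\hat f_{1,h}(x),\hat f_{1,h}(y))$ it follows that
$$E^*H_{j,h}^2=\frac{(n-j)!}{j!\,n!}\iint c_{j,h}(x)\,c_{j,h}(y)\,\Gamma(x,y)^j\,dx\,dy.$$

On the relevant cubes, $\Gamma$ and $S=R_h/\tau$ are finite matrices. The matrix $\Gamma$ is nonnegative definite, and by (4.2) so is $S-\Gamma$. Entrywise products preserve this property, by Schur's theorem. Hence
$$S^j-\Gamma^j=(S-\Gamma)\sum_{i<j}S^i\,\Gamma^{j-1-i}$$
is nonnegative definite, all products being entrywise. We may thus replace $\Gamma^j$ by $S^j$. Since $n!/(n-j)!\ge(n!)^{j/n}\ge(n/e)^j$ and $n\tau\ge t/2$, this proves (4.5).

Under the additional assumption, $R_h\to R$ locally in $L^j$ for all relevant $j$. Also $c_{j,h}\to c_{j,0}$ boundedly and almost everywhere. So $v_{j,h}\to v_{j,0}$.

It remains to show that $J_h=\int c\,\hat f_{1,h}\cdots\hat f_{j,h}$ converges almost surely, for bounded $c$ with bounded support. In this part of the proof, constants may depend on everything except $h$. The pieces have bounded paths. We may therefore insert a factor $\chi(Z_s)$ in the definition of the histograms, where $\chi$ is the indicator of an arbitrary compact set.

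Let $\Delta_h=\Pi_{h/2}-\Pi_h$, and let $g\in L^2$ vanish where $c$ does. The Poincaré inequality on the dyadic cubes, and the smoothness and positivity of $F$, give
$$\Big|\int(\Delta_hg)\,\chi\,u\,d\mu\Big|=\Big|\iint g\,\chi\,\Delta_h(uF)\,dx\,dz\Big|\le Ch\|g\|_2\|u\|_H.$$
Use this with $u=1$ for the mean and with (4.4) for the variance. We obtain
$$E^*\Big(\int g\,(\hat f_{i,h/2}-\hat f_{i,h})\Big)^2\le Ch^2\|g\|_2^2. \tag{4.6}$$

Now write $J_{h/2}-J_h$ as a telescoping sum of $j$ terms, changing one bandwidth at a time. In each term, condition on the other pieces and apply (4.6), with $g$ equal to $c$ times the other $j-1$ histograms. By lemma 4.1, $E^*\hat f_{i,h}(x)^2$ is at most $C\log(2/h)$ if $d\le2$ and at most $C/h$ if $d=3$. The factor $\chi$ only decreases it. So $E^*(J_{h/2}-J_h)^2$ is at most $Ch^2\log^{j-1}(2/h)$ in the first case, and at most $Ch$ in the second, where $j\le2$. Since $h$ is dyadic, $\sum_hE^*|J_{h/2}-J_h|<\infty$. □

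### 4.2 Step two

Choose $\kappa$ such that $2e\kappa\Omega\le1$ and $4e^3K\kappa^2\le1$. Fix $x\in Q\subset D_t$, write $\varepsilon=\varepsilon_Q$, and drop $x$ from the notation.

Bernstein's inequality gives $\|\phi^{(j)}\|_1\le1$ for all $j$. Hence
$$|\Psi-\Phi|\le C\varepsilon,\qquad|\Psi^{(j)}|\le\varepsilon^{1-j},\quad j\ge1.$$
Let $0\le u\le\omega_Q^2$, so that $y=u/\varepsilon\le n/(2e)$. For $0\le j\le n$ put $m=n+1-j$. Taylor's formula and the inequality $y^m/m!\le e^{ey-m}$ give
$$|P^{(j)}(u)-\Psi^{(j)}(u)|\le\varepsilon^{1-j}\frac{y^m}{m!}\le\Big(\frac e\varepsilon\Big)^{j-1}e^{-n/2}. \tag{4.7}$$

Taking $j=0$, we see that the bias satisfies
$$\Big|\int P(x,f_h(x))\,dx-\theta(f_h)\Big|\le C\sum_Q\varepsilon_Q+\frac1t\le\frac C{\sqrt t}.$$
For $j\ge1$ we get $|c_{j,h}|\le2(e/\varepsilon_Q)^{j-1}$ on $Q$. By (4.3) and $n^2\le t$,
$$v_{j,h}\le4\Big(\frac{2e}t\Big)^j\sum_Q\Big(\frac{e\kappa n}{\omega_Q}\Big)^{2j-2}(K\omega_Q^2)^j\le\frac{8eK\Omega^2}t\,2^{1-j}. \tag{4.8}$$
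Summing over $j$ gives $E^*(T_h(P)-\theta(f_h))^2\le C/t$ for $h>0$. Since $|\theta(f_h)|\le1$, the truncation does not increase the error. The case $h=0$ follows from the almost sure convergence in theorem 4.2, the convergence $\theta(f_h)\to\theta(f)$ and Fatou's lemma. Returning to the true law proves part (i).

For part (ii), let $\Phi$ be differentiable at $u=f(x)$. By dominated convergence,
$$\int\frac{\Phi(u-\varepsilon v)-\Phi(u)}\varepsilon\,\phi^{(j)}(v)\,dv\ \to\ -\Phi'(u)\int v\,\phi^{(j)}(v)\,dv=\Phi'(u)\,1\{j=1\}$$
as $\varepsilon\to0$. The left side equals $(\Psi(u)-\Phi(u))/\varepsilon$ for $j=0$ and $\varepsilon^{j-1}\Psi^{(j)}(u)$ for $j\ge1$. Together with (4.7), this shows that as $t\to\infty$, for almost every $x\in Q$,
$$\frac{c_{0,0}(x)-\Phi(x,f(x))}{\varepsilon_Q}\to0,\qquad c_{1,0}(x)\to\psi(x),\qquad\varepsilon_Q^{j-1}c_{j,0}(x)\to0\quad(j\ge2). \tag{4.9}$$
The bounds used for part (i) allow dominated convergence in $x$, $y$, $Q$ and $j$. So at $h=0$ the bias is $o(t^{-1/2})$, and $\sum_{j\ge2}v_{j,0}=o(1/t)$.

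Let $S_t$ be the average of $\bar\psi(X_s)$ over $I_1\cup\dots\cup I_n$. Then $H_{1,h}-S_t$ is the centered average of $(\Pi_hc_{1,h}-\psi)(X_s)$ over the same set. By (4.1), applied to each piece, and by (4.9),
$$\limsup_{h\to0}E^*(H_{1,h}-S_t)^2\le\frac Ct\int(c_{1,0}-\psi)^2f=o(1/t).$$
Since $|\theta(f)+S_t|\le3$, the truncation is again harmless, and Fatou's lemma gives
$$E^*\big(\hat\theta_{t,0}-\theta(f)-S_t\big)^2=o(1/t).$$
The same then holds under the true law. Finally, the gaps between the intervals have total length $nt^{1/3}=o(t)$. By (4.1), $S_t$ differs from $t^{-1}\int_0^t\bar\psi(X_s)\,ds$ by $o(t^{-1/2})$ in $L^2$. This completes the proof of theorem 3.1. □

## 5 Proofs of the other theorems

### 5.1 Proof of theorem 3.3

*Upper bound.* Let $\varepsilon=(\log t/t)^{1/2}$, with $t$ so large that $M/\varepsilon\le n/(2e)$. For $v\in[0,M]$ put $\Psi_v(u)=\int_{-\infty}^{(u-v)/\varepsilon}\phi$, and let $P_v$ be its Taylor polynomial of degree $n$ at $0$. Define $\hat\Lambda(v)$ as $\limsup_{h\to0}T_h(P_v)$, truncated to $[0,1]$.

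Since $\|\phi^{(n)}\|_\infty\le1$, the bound (4.7) holds for $P_v-\Psi_v$ on $[0,M]$ with an extra factor $1/\varepsilon$. Also $\int|\Psi_v(u)-1\{u>v\}|\,dv\le C\varepsilon$. Hence
$$\int_0^M\Big|\int P_v(f)-\Lambda_f(v)\Big|\,dv\le C\varepsilon.$$

Fourier inversion gives $(1+y^2)|\phi^{(j)}(y)|\le C(1+j)^2$. Therefore, for $j\ge1$,
$$|P_v^{(j)}(f(x))|\le C\Big(\frac e\varepsilon\Big)^{j-1}w_v(x),\qquad w_v(x)=\frac\varepsilon{\varepsilon^2+(f(x)-v)^2}.$$
By theorem 4.2 and Fatou's lemma,
$$E^*\Big(\lim_{h\to0}T_h(P_v)-\int P_v(f)\Big)^2\le\frac Ct\iint w_v(x)w_v(y)\,R\,e^{2e^3R/\log t}\,dx\,dy.$$

Put $c=4KM^3$. By (4.3), $\iint e^{2R/c}\le2$. The region $\{R\le c\log t\}$ contributes at most $C\varepsilon^2(\int w_v)^2$. On its complement we have, for large $t$,
$$w_v(x)w_v(y)\,R\,e^{2e^3R/\log t}\le Ct\,e^{R/c}\le Ce^{2R/c},$$
so it contributes at most $C/t$. The expected stochastic error at $v$ is thus at most $C\varepsilon(1+\int w_v(x)\,dx)$. Integrating over $v$ and using $\int w_v(x)\,dv\le\pi$ gives the upper bound.

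*Lower bound.* Let $L=t^{1/20}$ and $e_j(x)=\cos(2\pi j\cdot x)+\sin(2\pi j\cdot x)$. Put
$$u_\xi=t^{-1/2}\sum_{j\in\mathbb Z^2,\ 0<|j|\le L}\xi_j\,|j|^{-1}e_j,$$
where the $\xi_j$ are independent with density $\cos^2(\pi\xi/2)$ on $[-1,1]$. Then $\|u_\xi\|_\infty\le CLt^{-1/2}$ and $\|\nabla u_\xi\|_\infty\le CL^2t^{-1/2}$.

Cut $\mathbb T^2$ into $m^2$ equal squares, where $m=\lceil L^2\rceil$. Let $q$ be a density that is constant on these squares, with $m^2$ equally spaced values spanning a small fixed interval around $1$. Let $\tilde q$ be a mollification of $q$ with $\|\tilde q-q\|_1\le1/t$. Take
$$F(x,z)=f(x)=\tilde q(x)e^{u_\xi(x)-a_\xi},\qquad\sigma=I,\qquad b=\tfrac12\nabla\log F,$$
with $a_\xi$ the normalizing constant. For large $t$ these diffusions lie in $\mathcal D(N,M)$. Since $a_\xi=\int\tilde qu_\xi+O(\|u_\xi\|_\infty^2)$, Bessel's inequality gives $E|a_\xi|=O(t^{-1/2})$.

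We first turn an estimator $\hat\Lambda$ into an estimator of $u_\xi$. Let $g=qe^{\bar u-a_\xi}$, where $\bar u$ is $u_\xi$ averaged over the squares. Then
$$\|\Lambda_f-\Lambda_g\|_1\le\|f-g\|_1=O(t^{-1/2}).$$
Since $\|u_\xi\|_\infty=o(m^{-2})$, the functions $g$ and $q$ order the squares in the same way. Let $\iota:\mathbb T^2\to[0,1)$ preserve measure and map the square with the $i$-th largest value of $q$ into $[(i-1)/m^2,i/m^2)$. Then $g(x)=\int_0^M1\{\Lambda_g(v)>\iota(x)\}\,dv$. Define $\hat g$ by the same formula with $\hat\Lambda$ in place of $\Lambda_g$, so that $\|\hat g-g\|_1\le\|\hat\Lambda-\Lambda_g\|_1$. The estimator $\hat u=\hat g/q-1$ then has Bayes risk
$$E\|\hat u-u_\xi\|_1\le C\,E\|\hat\Lambda-\Lambda_f\|_1+O(t^{-1/2}). \tag{5.1}$$

Now fix $x$, and let $\lambda=\sum|j|^{-2}\asymp\log t$. Because $e_j^2+e_{-j}^2=2$, the vector $\eta_j=\lambda^{-1/2}|j|^{-1}e_j(x)$ has unit length. Shifting $\xi$ by $c\eta$ changes $u_\xi(x)$ by $c(\lambda/t)^{1/2}$. It moves the prior by $O(c)$ in Hellinger distance, since the prior's Fisher information matrix is a constant multiple of the identity. By Girsanov's theorem, the Kullback–Leibler divergence between the corresponding laws of the data is at most
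$$Ct\int|\nabla u_{c\eta}|^2+o(1)=O(c^2)+o(1).$$

For small $c$, the joint densities $p(\xi,\cdot)$ and $p(\xi+c\eta,\cdot)$ of parameter and data are therefore within $\frac12$ in total variation. Write $E|\hat u(x)-u_\xi(x)|$ as an integral against each of them and add the two expressions. The triangle inequality gives
$$2E|\hat u(x)-u_\xi(x)|\ge\tfrac12c\,(\lambda/t)^{1/2}.$$
Integrating over $x$ and using (5.1) finishes the proof. □

### 5.2 Proof of theorem 3.4

We begin with the positive assertions in (ii). For $d\le2$, approximate $\Phi$ uniformly by Lipschitz functions and apply theorem 3.1. For $d=3$ the kernel $R$ is square integrable. So for quadratic $\Phi$, theorem 4.2 shows that $\limsup_{h\to0}T_h(\Phi)$, truncated to the range of $\Phi$, has mean squared error $O(1/t)$. For affine $\Phi$ the functional is constant.

For the lower bounds we fix $t$ and take $b=0$ and $\sigma=H^{-1/2}I$, where $H$ is smooth with values in $(1/M,M)$. Then $F=H/\int H$. The process $Y$ is a time change of a Brownian motion $B$ on $\mathbb T^N$, and the observation is a function of $(B_s,H(B_s))_{s\le Mt}$. We realize its law by starting $B$ uniformly and weighting with $F(B_0)$.

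Given a cube $D\subset\mathbb T^d$, cut it into $m^d$ equal cells $C$. Choose smooth functions $0\le\chi_C\le1_C$ that equal $1$ on all but a fraction $1/m$ of $C$. We shall let $m\to\infty$.

*Part (i).* Take $D=\mathbb T^2$ and $H=1+\delta\sum_C\xi_C\chi_C(x)$, with independent fair signs $\xi_C$ and $(1+\delta)/(1-\delta)<M$. Then $E\|f-H\|_1\to0$. The range of planar Brownian motion up to time $Mt$ is compact and has zero area, so the fraction of cells that it meets tends to zero. Without the weight, and given $B$, the signs of the other cells are independent of the observation. The weight is at least $1/M$. Hence every estimator has Bayes risk at least $\delta/M-o(1)$.

*Part (ii).* Let $k=3$ if $d=3$ and $k=2$ if $d\ge4$, and suppose that $\Phi$ is not a polynomial of degree less than $k$. Then there are $u$ and $\delta>0$ with $u\pm2k\delta\in(1/M,M)$ and
$$\sum_{\xi\in\{\pm1\}^k}\xi_1\cdots\xi_k\,\Phi\big(u+\delta(\xi_1+\dots+\xi_k)\big)\ne0. \tag{5.2}$$
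Indeed, otherwise every mollification of $\Phi$ would have vanishing $k$-th derivative.

Let $q$ be a smooth density on $\mathbb T^d$, with values in $(1/M,M)$, that equals $u$ on a cube $D$. Let $w_1,\dots,w_k\le2k$ be smooth probability densities in the variable $z$ with disjoint compact supports. Put
$$H(x,z)=q(x)+\delta\sum_C\chi_C(x)\sum_{i=1}^k\xi_{C,i}\,w_i(z).$$
Under the prior $\pi_\pm$, the vectors $\xi_C$ are independent and uniform on $\{\xi_1\cdots\xi_k=\pm1\}$. Under either prior, any $k-1$ coordinates of $\xi_C$ are independent fair signs.

By the law of large numbers $\int H\to1$. So the diffusion belongs to $\mathcal D(N,M)$ with probability tending to one, and we may replace the weight $F(B_0)$ by $H(B_0)$. Likewise, $\int\Phi(f)$ converges in probability to a constant under each prior. By (5.2) the two constants differ.

Let $\mathcal A_m$ be the event that, for some cell $C$, the path $(B_s)_{s\le Mt}$ visits all $k$ sets $C\times\operatorname{supp}w_i$. For a path outside $\mathcal A_m$, the function $s\mapsto H(B_s)$ involves at most $k-1$ coordinates of each $\xi_C$. It therefore has the same law under both priors.

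If $\mathcal A_m$ occurs for infinitely many $m$, then by compactness the first $d$ coordinates of $B$ take the same value at $k$ distinct times. But Brownian motion has almost surely no double points in $\mathbb R^d$ for $d\ge4$ (Dvoretzky, Erdős and Kakutani (1950)) and no triple points in $\mathbb R^3$ (Dvoretzky, Erdős, Kakutani and Taylor (1957)). The same is true on the torus. Indeed, by the Cameron–Martin theorem, translating the path by fixed integer vectors on separated time intervals preserves null sets. So $P(\mathcal A_m)\to0$.

The two mixture laws of the data thus merge in total variation, while the functional stays separated by a constant that does not depend on $t$. Hence the minimax risk is bounded away from zero. □

### 5.3 Proof of theorem 3.5

We use priors with matching moments, as in Lepski et al. (1999). Fix a small $\eta>0$ and put
$$m=\lceil t^{(1+4\eta)/(2r+d-2)}\rceil,\qquad a=cm^{-r},\qquad\rho=t^\eta.$$
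Let $\chi\ne0$ be smooth, supported inside the unit cube, with $\int\chi=0$. Let $\chi_C$ be its rescaled copy on each of the $m^d$ cells $C$ of side $1/m$. For small $c$, the densities
$$f=1+a\sum_C\xi_C\chi_C,\qquad|\xi_C|\le1,$$
belong to the class of the theorem.

Fix $k$ so large that $m^d\rho^{-k}\to0$. Since $|\xi|$ is not a polynomial, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $k$ moments and different means of $|\xi|$. Draw the $\xi_C$ independently from $\nu_i$. Then $\|f-1\|_1/a$ tends in probability to $\|\chi\|_1\int|\xi|\,d\nu_i$. It suffices to show that the two mixture laws merge. The minimax risk is then at least of order $a^2$, and $\eta$ is arbitrarily small.

The likelihood with respect to stationary Brownian motion is $\prod_Ce^{\ell_C(\xi_C)}$. Here, with $g_\xi=(1+a\xi\chi_C)^{1/2}$ and $b_\xi=\nabla\log g_\xi$,
$$\begin{aligned}\ell_C(\xi)&=2\log g_\xi(X_0)+\int_0^tb_\xi(X_s)\cdot dX_s-\frac12\int_0^t(b_\xi\cdot b_\xi)(X_s)\,ds\\&=\log g_\xi(X_0)+\log g_\xi(X_t)-\int_0^t\frac{\Delta g_\xi}{2g_\xi}(X_s)\,ds.\end{aligned}$$
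For small $\eta$ we have $a\rho\le t^{-\eta}$. The second form then shows that $\ell_C$ is analytic on a neighbourhood of the complex disc $|\xi|\le2\rho$.

Let $\tau_C$ be the time spent in the cell $C$. By (2.2) and $d\ge3$, we have $\sup_xE_x\tau_C=O(m^{-2}+tm^{-d})$. By the Markov property, $E\tau_C^p\le p!\,(\sup_xE_x\tau_C)^p$ for $p\in\mathbb N$. On the disc, $b_\xi$ vanishes outside the cell and $|b_\xi|+|b|=O(a\rho m)$. Moreover,
$$(a\rho m)^2(m^{-2}+tm^{-d})=O(t^{-2\eta}).$$
The first form of $\ell_C$ and the Burkholder–Davis–Gundy inequality give $\|\ell_C(\xi)\|_{L^p}=O(t^{-\eta})$ for every $p$, uniformly in the cell, in $|\xi|\le2\rho$ and in the true density. By Cauchy's formula, the same bound holds for $\sup_{|\xi|\le\rho}|\ell_C(\xi)|$.

Take $p$ large. Then with probability tending to one under both mixtures, $|\ell_C|\le1$ on $|\xi|\le\rho$ for all cells. On this event the $j$-th Taylor coefficient of $e^{\ell_C}$ is at most $e\rho^{-j}$ in absolute value. Consequently
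$$\int e^{\ell_C}\,d(\nu_0-\nu_1)=O(\rho^{-k}),\qquad\int e^{\ell_C}\,d\nu_i\ge e^{-1}.$$
The ratio of the two mixture densities is therefore $1+O(m^d\rho^{-k})$ on this event, and it tends to one. □
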